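\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,cite,enumerate}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calHb}{\bar{\mathcal{H}}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\fkD}{\mathfrak{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\hmu}{\hat{\mu}^\star}
\newcommand{\tmu}{\tilde{\mu}_\nu^\star}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Non-Convex Constrained Learning by Small Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
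\maketitle

\begin{abstract}
Requirements on a learned model are often enforced by solving an empirical dual problem. The main theorem of Chamon, Paternain, Calvo-Fullana, and Ribeiro supports this practice with two claims: the empirical dual value is close to the value of the statistical problem, and some minimizer of the empirical Lagrangian is nearly feasible. Its proof rests on Lyapunov's convexity theorem, the supporting hyperplane theorem, and Danskin's theorem. In this paper, we replace all three by one short lemma, proved by expanding a square. This yields the first claim in full, for convex and non-convex losses alike, under weaker hypotheses and with higher probability. The second claim is false as stated, as we show by an example with two constraints. From the same lemma, and the compactness already used in the original proof, we obtain it for one constraint and, with the minimizer replaced by a finite mixture of minimizers, for any number of constraints.
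\end{abstract}

\section{Introduction}

Fairness, robustness, and safety requirements on a learned model can often be written as bounds on expected losses. The resulting problems are rarely convex, and their distributions are known only through samples. It is therefore common to solve the Lagrangian dual of a sample approximation instead, which raises the question of how much is lost in doing so. Following work on convex losses~\cite{Chamon20t,Chamon20p}, Chamon, Paternain, Calvo-Fullana, and Ribeiro addressed this question for non-convex losses in~\cite[Thm.~1]{Chamon23c}. That theorem consists of a \emph{value bound} and a \emph{feasibility claim}.

Their proof of the value bound begins by establishing strong duality for a functional version of the problem. For convex losses, this is Slater's theorem. For non-convex losses, they build a vector measure label by label, deduce from Lyapunov's theorem that the cost-constraint set is convex, and take a supporting hyperplane. Later work has widened this route. Kalogerias and Pougkakiotis treat risk measures and continuous labels using infinite dimensional relatives of Lyapunov's theorem~\cite{Kalogerias22s,Kalogerias23s}. Extensions to equality constraints~\cite{Barthakur25l} and to universal kernel classes~\cite{Rahimi26c} again start from functional strong duality. Every proof of the non-convex case that we know of relies on a convexity theorem of Lyapunov type.

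Feasibility is more delicate. Without convexity, dual optimality is known to control only an average of constraint values. This is why~\cite{Agarwal18a,Cotter19o} return randomized predictors, why~\cite{Elenter24n} imposes curvature conditions, and why the guarantees of~\cite{Rahimi26c} carry a residual term. The feasibility claim of~\cite{Chamon23c} nevertheless concerns a single Lagrangian minimizer.

The main contribution of this paper is an elementary proof of the value bound that never shows any set of risks to be convex. We take a predictor that nearly minimizes a sum of squared violations and move it slightly toward a competitor, either by averaging the two or by switching to the competitor on a small set. No such move can help much, and adding up the resulting inequalities shows that the violations form a Lagrange multiplier. The ingredients are classical. Reading multipliers off a quadratic penalty is the method of McShane~\cite{McShane73t} (see also~\cite{Bertsekas02p}) and is close to the nearest point proof of the theorem of the alternative~\cite{vonNeumann44t}. Switching on a small set is the needle variation of optimal control~\cite{Pontryagin62t}, which Ekeland applied to approximate minimizers~\cite{Ekeland74o}. What we add is the observation that these devices suffice here.

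We first recall the statement of~\cite{Chamon23c} and show that its feasibility claim fails under its own hypotheses, so that no proof of the unamended theorem can exist (Section~\ref{S:primer}). We then state the corrected result (Theorem~\ref{T:main}) and prove a multiplier lemma (Section~\ref{S:lemma}), from which we derive the value bound (Sections~\ref{S:duality}--\ref{S:empirical}) and the feasibility guarantees (Section~\ref{S:feasibility}). No result of the papers above is used in the proofs.

\section{A Dual Learning Primer}
\label{S:primer}

For $i=0,\dots,m$, fix a Borel distribution $\fkD_i$ of pairs $(x,y)\in\mathcal{X}\times\mathcal{Y}\subseteq\R^r\times\R$, a measurable loss $\ell_i:\R^k\times\mathcal{Y}\to[0,B]$, and $N_i$ independent samples $(x_{in},y_{in})\sim\fkD_i$. The statistical and empirical risks of a measurable $\phi:\mathcal{X}\to\R^k$ are
\begin{align*}
R_i(\phi)&=\E_{\fkD_i}\big[\ell_i(\phi(x),y)\big],\\
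\hat R_i(\phi)&=\frac{1}{N_i}\sum_{n=1}^{N_i}\ell_i\big(\phi(x_{in}),y_{in}\big).
\end{align*}
We collect them in vectors $R(\phi),\hat R(\phi)\in\R^{m+1}$, indexed from zero. Between vectors, $\le$ and $<$ are required to hold in every coordinate. We write $\one$ for the vector of ones, $[\cdot]_+$ for the coordinatewise positive part, and $\norm{\cdot}$ for the Euclidean norm.

Given a class $\calH=\{f_\theta\mid\theta\in\Theta\subseteq\R^p\}$ and levels $c=(c_1,\dots,c_m)$, the problem of interest is
\begin{equation}\label{P:csl}\tag{P-CSL}
P^\star=\inf\big\{R_0(f)\mid f\in\calH,\ R_i(f)\le c_i\text{ for }i\ge1\big\}.
\end{equation}

\subsection{The dual problems}

Let $L(\phi,\mu)=R_0(\phi)+\sum_{i=1}^m\mu_i(R_i(\phi)-c_i)$ for $\mu\in\R^m_+$, and define $\hat L$ in the same way from $\hat R$. Let $\calHb$ be the closure of $\conv(\calH)$ under $\sum_i\E_{\fkD_i}|\cdot|$. Three dual functions appear in the theorem:
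\begin{gather*}
d(\mu)=\inf_{f\in\calH}L(f,\mu),\qquad
\hat d(\mu)=\inf_{f\in\calH}\hat L(f,\mu),\\
\tilde d_\nu(\mu)=\inf_{\phi\in\calHb}L(\phi,\mu)+M\nu\norm{\mu}_1,
\end{gather*}
with $M$ and $\nu$ as below. Denote by $\mu^\star$, $\hmu$, and $\tmu$ any maximizers of these functions over $\R^m_+$, and set
\[
\hat D^\star=\hat d(\hmu),\qquad
\Delta=\max\big(\norm{\mu^\star}_1,\norm{\hmu}_1,\norm{\tmu}_1\big).
\]
By a \emph{minimizer} we mean an $f\in\calH$ with $\hat L(f,\hmu)=\hat D^\star$. The following assumptions are those of~\cite{Chamon23c}.

\begin{assumption}\label{A:losses}
Every $\ell_i(\cdot,y)$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}\label{A:empirical}
For each $i=0,\dots,m$, with probability at least $1-\delta$, every $f\in\calH$ satisfies $|R_i(f)-\hat R_i(f)|\le\zeta_i$, where $\zeta_i=\zeta_i(N_i,\delta)$ decreases with $N_i$. We put $\bar\zeta=\max_i\zeta_i$.
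\end{assumption}

\begin{assumption}\label{A:param}
Each $\phi\in\calHb$ admits an $f\in\calH$ with $\E_{\fkD_i}|\phi(x)-f(x)|\le\nu$ for $i=0,\dots,m$.
\end{assumption}

\begin{assumption}\label{A:slater}
There are $\xi>0$ and $f',\hat f'\in\calH$ with $R_i(f')\le c_i-M\nu-\xi$ and $\hat R_i(\hat f')\le c_i-\xi$ for $i=1,\dots,m$.
\end{assumption}

The last inequality is a condition on the samples, and all conclusions refer to samples that satisfy it. Call $\calHb$ \emph{decomposable} if, for $\phi,\psi\in\calHb$ and measurable $\calZ$, it contains the function equal to $\psi$ on $\calZ$ and to $\phi$ elsewhere. In addition to Assumptions~\ref{A:losses}--\ref{A:slater}, \cite[Thm.~1]{Chamon23c} supposes that either
\begin{enumerate}[(a)]
\item every $\ell_i(\cdot,y)$ is convex;\footnote{A bounded convex function on all of $\R^k$ is constant. We therefore ask for convexity only on a closed convex set containing the range of every $f\in\calH$. Functions in $\calHb$ take values in this set almost surely.} or
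\item $\mathcal{Y}$ is finite, the laws of $x$ given $y$ are non-atomic under each $\fkD_i$, and $\calHb$ is decomposable.
\end{enumerate}
It asserts that $\Delta$ is bounded and that, with probability $1-(3m+2)\delta$,
\begin{equation}\label{E:value}
|P^\star-\hat D^\star|\le(1+\Delta)(M\nu+\bar\zeta)
\end{equation}
and some minimizer $f$ satisfies
\begin{equation}\label{E:feas}
R_i(f)\le c_i+\zeta_i,\qquad i=1,\dots,m.
\end{equation}

\subsection{Infeasibility of Lagrangian minimizers}

The next example meets all of these hypotheses, including both (a) and (b), yet~\eqref{E:feas} fails for every sample.

\begin{example}\label{X:main}
Take $m=2$, $k=1$, $\mathcal{X}=[0,3)$, a single label, and $x$ uniform on $[i,i+1)$ under $\fkD_i$. Let $\ell_i(z,y)=\min(|z|,1)$, so that $M=B=1$, and let $c_1=c_2=3/4$. There are countably many $\pm1$-valued step functions on $\mathcal{X}$ with rational breakpoints. List them as $s_t$ for $t\in T=\{0,1,\frac12,\frac13,\dots\}$. Let $\Theta=A\times T$, where
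\[
A=\big\{(0,1,0),(0,0,1),(1,0,0),(\tfrac12,\tfrac12,\tfrac12),(1,1,1)\big\},
\]
and let $f_{\alpha,t}=\alpha_i s_t$ on $[i,i+1)$ for $\alpha=(\alpha_0,\alpha_1,\alpha_2)\in A$. Then
\[
R(f_{\alpha,t})=\hat R(f_{\alpha,t})=\alpha .
\]
Thus $\Theta$ is compact, the risks are continuous on $\Theta$, and Assumption~\ref{A:empirical} holds with $\zeta_i=1/(8N_i)$, or indeed with $\zeta_i=0$.

The class $\calH$ contains every $s_t$. Since a cube is the convex hull of its vertices, $\conv(\calH)$ contains every $[-1,1]$-valued step function with rational breakpoints. Hence $\calHb$ consists of all measurable $\phi$ with $|\phi|\le1$ almost everywhere, and both (a) and (b) hold. Given such a $\phi$, choose $s_t$ equal to the sign of $\phi$ (taken to be $1$ where $\phi=0$) outside a set of length $1/10$. Then $|\phi-s_t/2|$ is at most $1/2$ outside that set and at most $3/2$ on it. So Assumption~\ref{A:param} holds with $\nu=3/5$, and $\alpha=(1,0,0)$ gives Assumption~\ref{A:slater} with $\xi=3/20$.

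Now $\hat d(0)=0$, while averaging $\hat L$ over the first two points of $A$ gives $\hat d(\mu)\le-\norm{\mu}_1/4$. The only dual solution is therefore $\hmu=0$, and the minimizers are the $f_{\alpha,t}$ with $\alpha_0=0$. Each has $R_1=1$ or $R_2=1$, whereas $c_i+\zeta_i\le7/8$.
\end{example}

The faulty step in~\cite[Apps.~C--D]{Chamon23c} describes the supergradients of the dual function by the positive parts of the constraint slacks. Danskin's theorem involves the signed slacks, which can cancel. In Example~\ref{X:main} they are $(\frac14,-\frac34)$ and $(-\frac34,\frac14)$. Nor can~\eqref{E:feas} be saved by adding a term that vanishes with $\nu$.

\begin{example}\label{X:small}
Keep the losses, distributions, and levels of Example~\ref{X:main}. Fix $0<\nu<1/4$ and let $f_\alpha=\alpha_i$ on $[i,i+1)$, with $\alpha$ in
\[
\Theta=\{(0,1,0),(0,0,1)\}\cup\big([\nu,1]\times[0,1]^2\big).
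\]
Condition (a) holds. Every element of $\calHb$ is an $f_\alpha$ with $\alpha\in[0,1]^3$, and replacing $\alpha_0$ by $\max(\alpha_0,\nu)$ verifies Assumption~\ref{A:param}. The other assumptions and the computation of the minimizers are unchanged. Every minimizer still violates a constraint by $1/4$.
\end{example}

\section{Dual Learning by Small Steps}
\label{S:main}

We can now state the corrected theorem. In place of (b), it uses the weaker condition
\begin{enumerate}
\item[(b$'$)] $\calHb$ is decomposable and the law of $x$ has no point masses under any $\fkD_i$.
\end{enumerate}

\begin{theorem}\label{T:main}
Suppose that Assumptions~\ref{A:losses}--\ref{A:slater} hold, together with \textup{(a)} or \textup{(b$'$)}. Then $\mu^\star$, $\hmu$, and $\tmu$ exist, $\Delta\le B/\xi$, and the following hold with probability at least $1-(m+1)\delta$.
\begin{enumerate}[(i)]
\item The value bound~\eqref{E:value} is satisfied.
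\item If $\hat R(\calH)$ is closed, there are finitely many minimizers $f_j$ and weights $p_j>0$ summing to one such that
\begin{equation}\label{E:mixture}
\sum\nolimits_j p_jR_i(f_j)\le c_i+\zeta_i,\qquad i=1,\dots,m,
\end{equation}
and $\sum_j p_jR_0(f_j)\le\hat D^\star+\zeta_0$.
\item If $\hat R(\calH)$ is closed, a single minimizer satisfies~\eqref{E:feas} in each of these cases: $m=1$; the minimizer is unique; $\calH$ is convex and \textup{(a)} holds.
\end{enumerate}
\end{theorem}

Part (i) is the value bound of~\cite{Chamon23c} with the same constants. It also covers regression, in line with the strong duality result of~\cite{Kalogerias23s}. The bound is attained in Example~\ref{X:small}. There, $P^\star=\nu$ and $\hat D^\star=0$, we may take $\bar\zeta=0$, and $\Delta=0$ because all three dual functions vanish at zero and are at most $(\nu-\frac14)\norm{\mu}_1$.

Parts (ii) and (iii) take the place of the feasibility claim. The set $\hat R(\calH)$ is closed whenever $\Theta$ is compact and the empirical risks are continuous in $\theta$. These properties are not listed in~\cite[Thm.~1]{Chamon23c}, but its proof invokes them~\cite[Apps.~C--D]{Chamon23c}, and some such condition is needed even for $m=1$ (Remark~\ref{R:closed}).

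The proof applies one lemma twice: to $R(\calHb)$ for the value, and to $\conv\hat R(\calH)$ for feasibility. Its only outside inputs are the continuity of measures and basic facts on compact subsets of Euclidean space.

\subsection{The multiplier lemma}
\label{S:lemma}

The property we need is that the displacement between two risk vectors splits into short moves, each available from the same starting point.

\begin{definition}\label{D:steps}
A set $\calG\subset\R^{m+1}$ has \emph{small steps} if for every $\epsilon>0$ there is an $n$ with the following property. For all $u,w\in\calG$, there are $v_1,\dots,v_n\in\R^{m+1}$ and $g_1,\dots,g_n\in\calG$ such that
\begin{equation}\label{E:steps}
g_j\le u+v_j,\quad \sum_{j=1}^n v_j=w-u,\quad \sum_{j=1}^n\norm{v_j}^2\le\epsilon^2 .
\end{equation}
\end{definition}

A bounded convex set has small steps: take $n$ large, $v_j=(w-u)/n$, and $g_j=u+v_j$.

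\begin{lemma}\label{T:multiplier}
Let $\calG$ have small steps and let $b\in\R^{m+1}$. Suppose that no $u\in\calG$ satisfies $u<b$, and that some $u'\in\calG$ satisfies $u'_i<b_i$ for $i=1,\dots,m$. Then there is a $\mu\in\R^m_+$ such that
\[
w_0+\sum_{i=1}^m\mu_i(w_i-b_i)\ge b_0\qquad\text{for all }w\in\calG .
\]
\end{lemma}

\begin{proof}
Translate so that $b=0$. Fix $\epsilon>0$, take $n$ from Definition~\ref{D:steps}, and let $J(u)=\norm{[u+\epsilon\one]_+}^2$. Choose $u\in\calG$ with $J(u)\le\inf_{\calG}J+\epsilon^2/n$ and put $a=[u+\epsilon\one]_+$. Some coordinate of $u$ is non-negative, and $u_i>-\epsilon$ whenever $a_i>0$. Hence
\begin{equation}\label{E:a}
\norm{a}_1\ge\epsilon\qquad\text{and}\qquad a^\top u\ge-\epsilon\norm{a}_1 .
\end{equation}
Given $w\in\calG$, take $v_j$ and $g_j$ as in~\eqref{E:steps}. Since $g_j+\epsilon\one\le a+v_j$,
\[
\norm{a}^2-\epsilon^2/n\le J(g_j)\le\norm{a+v_j}^2 .
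\]
Expanding the square and summing over $j$ gives $-\epsilon^2\le2a^\top(w-u)+\epsilon^2$. By~\eqref{E:a},
\[
a^\top w\ge a^\top u-\epsilon^2\ge-2\epsilon\norm{a}_1 .
\]
The probability vector $a/\norm{a}_1$ does not depend on $w$. Letting $\epsilon\to0$ along a sequence on which it converges, we obtain a probability vector $\lambda$ with $\lambda^\top w\ge0$ for all $w\in\calG$. If $\lambda_0$ were zero, then $\lambda^\top u'<0$. So $\lambda_0>0$, and we take $\mu_i=\lambda_i/\lambda_0$.
\end{proof}

\subsection{The duality gap}
\label{S:duality}

Conditions (a) and (b$'$) serve only to provide small steps. Under (a), we move a fraction $1/n$ of the way from one predictor to another. Under (b$'$), we move all the way, but on one cell of a fine partition. Lemma~\ref{T:multiplier} then compares the dual function directly with $P^\star$, with no functional primal problem in between.

\begin{proposition}\label{T:gap}
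Under the hypotheses of Theorem~\ref{T:main}, the three dual functions attain their maxima, $\Delta\le B/\xi$, and
\begin{equation}\label{E:gap}
d(\tmu)\ge P^\star-(1+\norm{\tmu}_1)M\nu .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{X:gap}.
\end{proof}

\subsection{The empirical gap}
\label{S:empirical}

Let $\mathcal{E}$ be the event that all $m+1$ bounds of Assumption~\ref{A:empirical} hold. It has probability at least $1-(m+1)\delta$, and it is the only event we use.

\begin{proof}[Proof of Theorem~\ref{T:main}(i)]
On $\mathcal{E}$, we have $|L(f,\mu)-\hat L(f,\mu)|\le(1+\norm{\mu}_1)\bar\zeta$ for all $f\in\calH$ and $\mu\in\R^m_+$. The same bound follows for $|d(\mu)-\hat d(\mu)|$. Also, $d(\mu)\le P^\star$, because $L(f,\mu)\le R_0(f)$ for feasible $f$. Therefore
\[
d(\tmu)-(1+\Delta)\bar\zeta\le\hat d(\tmu)\le\hat d(\hmu)\le P^\star+(1+\Delta)\bar\zeta .
\]
Inserting~\eqref{E:gap} on the left gives~\eqref{E:value}.
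\end{proof}

\subsection{The feasibility guarantees}
\label{S:feasibility}

The second use of Lemma~\ref{T:multiplier} gives the minimax fact behind the randomized classifiers of~\cite{Agarwal18a,Cotter19o}.

\begin{proposition}\label{T:mix}
If Assumption~\ref{A:slater} holds and $\hat R(\calH)$ is closed, there are finitely many minimizers $f_j$ and weights $p_j>0$ summing to one with $\sum_jp_j\hat R(f_j)\le(\hat D^\star,c)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{X:mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(ii)--(iii)]
On $\mathcal{E}$, we have $R_i(f_j)\le\hat R_i(f_j)+\zeta_i$, so Proposition~\ref{T:mix} gives (ii). If $m=1$, the $f_j$ with the least $R_1$ satisfies~\eqref{E:feas}. If the minimizer is unique, \eqref{E:mixture} is~\eqref{E:feas}. If $\calH$ is convex and (a) holds, then $f=\sum_jp_jf_j$ lies in $\calH$ and $\hat R(f)\le(\hat D^\star,c)$. Hence $f$ is a minimizer, and it satisfies~\eqref{E:feas} on $\mathcal{E}$.
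\end{proof}

\begin{remark}\label{R:closed}
Closedness cannot simply be dropped. Use the first two intervals of Example~\ref{X:small}, with $m=1$, $c_1=3/4$, and $\Theta=\{(0,1)\}\cup((0,1]\times[0,1])$. The assumptions and (a) hold with $\nu=\xi=1/10$. Here $\hat d(\mu)=-3\mu/4$, so $\hmu=0$. The only minimizer is $f_{(0,1)}$, which has $R_1=1$.
\end{remark}

\begin{remark}
For any $m$, and without closedness, a single predictor satisfies~\eqref{E:feas} if it need only minimize the Lagrangian approximately. Given $\rho>0$, take $f$ feasible for~\eqref{P:csl} with $R_0(f)\le P^\star+\rho$. On $\mathcal{E}$, we have $\hat L(f,\hmu)\le P^\star+\rho+(1+\Delta)\bar\zeta$, so~\eqref{E:value} gives
\[
\hat L(f,\hmu)\le\hat D^\star+(1+\Delta)(M\nu+2\bar\zeta)+\rho .
\]
Like the original claim, this asserts existence and does not say how to find $f$.
\end{remark}

\section{Conclusion}

This paper derived the value bound of~\cite{Chamon23c} from a quadratic penalty and one property shared by convex losses and decomposable classes, namely that risks can be changed in small steps. The argument needs no vector measures, separation theorems, or superdifferentials, and it treats classification and regression together. The accompanying feasibility claim is false for two constraints. Under the compactness used in the original proof, it holds for one constraint, and it holds in general for a finite mixture of minimizers.

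\appendices

\section{Proof of Proposition~\ref{T:gap}: The Duality Gap}
\label{X:gap}

\noindent\textbf{Dual solutions.}
Each $h\in\{d,\hat d,\tilde d_\nu\}$ satisfies $h(0)\ge0$. Evaluating the Lagrangian at $f'$ or $\hat f'$ gives $h(\mu)\le B-\xi\norm{\mu}_1$, so $h(\mu)<h(0)$ when $\norm{\mu}_1>B/\xi$. As an infimum of affine functions, $h$ is upper semicontinuous. It therefore attains its maximum, and $\Delta\le B/\xi$.

\medskip\noindent\textbf{Small steps.}
We check Definition~\ref{D:steps} for $\calG=R(\calHb)$. Given $\epsilon>0$, choose $\eta>0$ with $(m+1)B^2\eta\le\epsilon^2$. Let $u=R(\phi)$ and $w=R(\psi)$ for $\phi,\psi\in\calHb$. In both cases below, $n$ is chosen independently of $\phi$ and $\psi$.

Under (a), take $n\ge1/\eta$, $v_j=(w-u)/n$, and $g_j=R(\phi+(\psi-\phi)/n)$. Convexity gives $g_j\in\calG$ and $g_j\le u+v_j$. Moreover, $\sum_j\norm{v_j}^2\le(m+1)B^2/n\le\epsilon^2$.

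Under (b$'$), partition $\mathcal{X}$ into measurable sets $\calZ_1,\dots,\calZ_n$ such that $q_{ij}=\Pr_{\fkD_i}[x\in\calZ_j]\le\eta$ for all $i$ and $j$. Such a partition exists. The complement of a large closed ball has probability at most $\eta$ under every $\fkD_i$. As there are no point masses, so does a small enough open ball around any point. Cover the closed ball by finitely many of these and remove the overlaps.

Let $\phi_j\in\calHb$ equal $\psi$ on $\calZ_j$ and $\phi$ elsewhere, and put $g_j=R(\phi_j)$ and $v_j=g_j-u$. The $i$-th coordinate of $v_j$ is
\[
\int_{\{x\in\calZ_j\}}\big[\ell_i(\psi(x),y)-\ell_i(\phi(x),y)\big]\,\mathrm{d}\fkD_i ,
\]
which is at most $Bq_{ij}$ in absolute value. Hence $\sum_jv_j=w-u$ and, since $\sum_jq_{ij}=1$,
\[
\sum\nolimits_j\norm{v_j}^2\le B^2\sum\nolimits_{i,j}q_{ij}^2\le(m+1)B^2\eta\le\epsilon^2 .
\]

\medskip\noindent\textbf{Near-optimality.}
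By Assumption~\ref{A:slater}, $P^\star$ is finite. Let $b=(P^\star,c)-M\nu\one$. If some $\phi\in\calHb$ had $R(\phi)<b$, Assumptions~\ref{A:losses} and~\ref{A:param} would give an $f\in\calH$ with
\[
R(f)\le R(\phi)+M\nu\one<(P^\star,c),
\]
contrary to the definition of $P^\star$. So Lemma~\ref{T:multiplier} applies with $u'=R(f')$, and its conclusion reads $\tilde d_\nu(\mu)\ge P^\star-M\nu$. Since $\calH\subseteq\calHb$ and $\tmu$ maximizes $\tilde d_\nu$,
\[
d(\tmu)+M\nu\norm{\tmu}_1\ge\tilde d_\nu(\tmu)\ge P^\star-M\nu ,
\]
which is~\eqref{E:gap}.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{T:mix}: The Feasible Mixture}
\label{X:mix}

\noindent\textbf{Feasibility.}
The set $\calG=\conv\hat R(\calH)$ is the convex hull of a compact subset of $\R^{m+1}$. It is therefore compact and has small steps. Let $b=(\hat D^\star,c)$ and $\gamma=\min_{u\in\calG}\max_i(u_i-b_i)$. If $\gamma>0$, then Lemma~\ref{T:multiplier} applies to the vector $b+\gamma\one$ with $u'=\hat R(\hat f')$. It yields a $\mu\in\R^m_+$ with $\hat d(\mu)\ge\hat D^\star+\gamma$, which is impossible. So $\gamma\le0$, that is, some finite convex combination with positive weights satisfies $\sum_jp_j\hat R(f_j)\le(\hat D^\star,c)$.

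\medskip\noindent\textbf{Optimality.}
Since $\hmu\ge0$, this inequality gives $\sum_jp_j\hat L(f_j,\hmu)\le\hat D^\star$. But $\hat L(f_j,\hmu)\ge\hat d(\hmu)=\hat D^\star$ for each $j$. Hence every $f_j$ is a minimizer.\hfill$\blacksquare$

\end{document}
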